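\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dg}{\mathrm{dg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf 1}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Fixed-$T$ Dynamic Spatial Panel Model with Unrestricted Loadings:\\
$2R+2$ Periods Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a dynamic spatial panel with $N$ units, $T$ periods after the initial
observation, and at most $R$ common shocks. Bai and Chen (2026) prove consistency
and asymptotic normality for fixed $T$ when the loadings follow a random-effects
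projection, the errors are identically distributed across units, and the
parameters are assumed to be identified. We drop the model for the loadings, allow
heteroskedasticity over units and periods, and prove global identification from
conditions on the spatial weights and regressors. If $T\ge2R+2$ and the spatial
coefficient is bounded away from zero, a moment estimator is $\sqrt N$-consistent
uniformly over loadings, factor paths, and initial conditions. A feasible
confidence set has uniform coverage and diameter of order $N^{-1/2}$. The factors
may be weak or redundant. When they are strong and identified, their number is
estimated consistently and the studentized estimator is asymptotically normal.
Both restrictions are needed. With $T=2R+1$, no estimator converges uniformly faster
than $N^{-1/6}$. With a zero spatial coefficient, the dynamic coefficient can be
unidentified for every $T$.
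\end{abstract}

\section{Introduction}

Neighboring units in a panel can move together for two reasons. Their outcomes may
interact through a network, or they may respond alike to common shocks. With a long
time series, these responses, the factor loadings, can be estimated and removed.
With a short one they cannot, and a spatial pattern in the loadings can imitate a
spatial interaction. This paper determines how many periods are needed to separate
the two when nothing is assumed about that pattern.

We work with the model of Bai and Chen (2026), which has a spatial coefficient
$\rho$, a dynamic coefficient $\phi$, slopes $\beta$, time effects, and interactive
effects. Their Theorem~1 gives consistency and asymptotic normality of a
quasi-maximum likelihood estimator for fixed $T$. It rests on the spatially enriched
random-loadings (SERL) specification, under which the loadings are a linear function
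of finitely many controls plus an iid residual. It also takes the number of factors
as known and the errors as identically distributed across units. Uniqueness of the
limiting maximizer and nonsingularity of the Hessian and score covariance are
assumed.

Theorem~\ref{thm:main} below treats the loadings and the initial outcomes as
arbitrary constants with bounded average moments. Only an upper bound $R$ on the
number of factors is known. For $T\ge2R+2$ we prove global identification, a uniform
$\sqrt N$ rate, and uniformly valid inference, whatever the strength of the factors.
We obtain asymptotic normality under strong factors, and we prove that the Jacobian
and the asymptotic covariance are nonsingular. The conditions on the network hold
for every large connected contiguity graph of bounded degree.
Theorem~\ref{thm:lower} shows that on each such graph $2R+2$ cannot be lowered. The
application of Bai and Chen, with six periods and two factors, has exactly this
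length.

The argument compares the ranks of a single $T\times T$ matrix. The matrix is formed
from the cross-moments between the residuals at a candidate parameter and the true
errors. If the candidate fits the moment conditions, the two factor structures can
account for rank at most $2R$. But the cross-sectional weights can be chosen so that
the matrix vanishes below its first subdiagonal, while that subdiagonal is
proportional to the error in the candidate. A nonzero error then forces rank at
least $T-1$. The weights undo the propagation of a shock through the network, and
they do so for any pattern of heteroskedasticity.

Two fixed-$T$ papers on spatial panels come closest. Kuersteiner and Prucha (2020)
combine quasi-differencing with linear and quadratic moments. They allow endogenous
networks and sequentially exogenous regressors, which we do not, and they express
identification through conditions on limits of sample moments. Li, Miao, and Yang
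(2026) treat the loadings as parameters and adjust the concentrated score. They
obtain $\sqrt N$-consistency and joint normality for the coefficients and the factor
path, so their theory concerns a regularly identified factor structure. To our
knowledge, neither paper gives a condition on $T$ and the network that guarantees
global identification for all loadings, a result uniform in factor strength, or a
matching lower bound.

Without spatial interaction, Bai and Mones (2026) prove global identification for
almost every factor path when the number of factors is known, and Hayakawa and
Yamagata (2026) prove local identification with endogenous regressors. Higgins (2021)
obtains a fixed-$T$ $\sqrt N$ rate for factors of any strength, using lagged
regressors as instruments for the lagged outcome. Our result holds for every factor
path and needs no regressors. Weak-factor inference is studied by Cox (2022) in
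small factor models and by Armstrong, Weidner, and Zeleneev (2022) for large $T$.

Several ingredients are borrowed. Quasi-differencing is due to Holtz-Eakin, Newey,
and Rosen (1988) and Ahn, Lee, and Schmidt (2013). Quadratic moments with zero
diagonal are the device of Kelejian and Prucha (2010) and Lin and Lee (2010) for
heteroskedasticity. Bramoull\'e, Djebbari, and Fortin (2009) link identification to
independent powers of the weights matrix and to network diameter. Rose (2017)
identifies peer effects from variance restrictions, and Sarafidis (2009) uses
neighbors as instruments in short dynamic panels.

Section~\ref{sec:model} sets out the model and the moment conditions.
Section~\ref{sec:theory} gives the inferential theory, Section~\ref{sec:lower} gives
the lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are in the
appendix.

\section{Dynamic Spatial Panel Model with Unrestricted Loadings}\label{sec:model}

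\subsection{Model}

For a known $N\times N$ matrix $W$ with zero diagonal, put $B(\rho)=I_N-\rho W$ and
$G(\rho)=WB(\rho)^{-1}$. The outcomes $y_t\in\R^N$ satisfy
\begin{equation}\label{eq:model}
 B(\rho_0)y_t=\phi_0y_{t-1}+X_t\beta_0+\one\delta_t^*+\Lambda f_t+\varepsilon_t,
 \qquad t=1,\ldots,T.
\end{equation}
Here $X_t$ is $N\times K$ with $K\ge0$, $\one$ is a vector of ones,
$\Lambda=(\lambda_1,\ldots,\lambda_N)'$ is $N\times r$, and $F=(f_1,\ldots,f_T)'$ is
$T\times r$. We observe $y_0,\ldots,y_T$ and $X_1,\ldots,X_T$, and estimate
$\theta_0=(\rho_0,\phi_0,\beta_0')'$. All statements are conditional on
$(y_0,X_1,\ldots,X_T,W,\Lambda,F,\delta^*)$, which we treat as nonrandom. Let
$Z=(\one,y_0,X_1,\ldots,X_T)$, with $i$th row $Z_i'$.

\begin{remark}[Notation]
A subscript $t$ marks a cross section in $\R^N$, and a subscript $i$ marks a time
path in $\R^T$. The matrix $\mathcal E=(\varepsilon_1,\ldots,\varepsilon_T)$ is
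$N\times T$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or Frobenius
norm, $s_j(\cdot)$ is the $j$th largest singular value, and $J=I_N-\one\one'/N$. For
square $M$, $\dg(M)$ is its diagonal part, $M^\circ=M-\dg(M)$, and $\|M\|_*$ is the
largest absolute row or column sum. We fix $T,K,R$, a compact box $\Theta$, and
constants $0<c<C$ and $\zeta\in(0,4]$. The constants implicit in $\lesssim$ and
$O(\cdot)$ depend only on these and on the constants $\bar C,\tau$ of
Section~\ref{sec:theory}. We call $M$ \emph{summable} if $\|M\|_*\lesssim1$.
\end{remark}

\subsection{Errors and Loadings}

\begin{assumption}[Idiosyncratic errors]\label{a:err}
The paths $\varepsilon_i$ are independent across $i$, with $\E\varepsilon_i=0$,
$\E\varepsilon_i\varepsilon_i'=\diag(\sigma_{i1}^2,\ldots,\sigma_{iT}^2)$,
$\sigma_{it}^2\ge c$, and $\E\|\varepsilon_i\|^{4+\zeta}\le C$.
\end{assumption}

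\begin{assumption}[Bounds]\label{a:bound}
$r\le R$, $\theta_0\in\Theta$, $\|\delta^*\|\le C$, and
$N^{-1}\sum_i(\|F\lambda_i\|+\|Z_i\|)^{4+\zeta}\le C$. Also $\|W\|_*\le C$, and
$\|B(\rho)^{-1}\|_*\le C$ for every $\rho$ admitted by $\Theta$.
\end{assumption}

The loadings may therefore be spatially dependent and related in any way to the
regressors, the network, and the initial outcomes. In particular, $y_0$ may come
from a long-running spatial process, the case in which Bai and Chen regard SERL as an
approximation.

\subsection{Spatial Weights and Regressors}

Let $e_i$ be the $i$th coordinate vector. Define
\[
 \mathcal K_i=(e_i,We_i,\ldots,W^Te_i),\qquad
 \mathcal I=\{i:\lambda_{\min}(\mathcal K_i'\mathcal K_i)\ge c\},\qquad
 X(b)=(X_1b,\ldots,X_Tb).
\]
The researcher chooses a symmetric matrix $A_0$ with zero diagonal and
$\|A_0\|_*\le C$.

\begin{assumption}[Primitive conditions for identification]\label{a:id}
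\leavevmode
\begin{enumerate}
\item[(i)] $|\rho_0|\ge c$.
\item[(ii)] $\mathcal I$ has at least $cN$ elements.
\item[(iii)] Either $|\phi_0|\ge c$, or for every admissible $\rho$ the matrix
$A_0G(\rho)$ has nonnegative diagonal and trace at least $cN$.
\item[(iv)] $s_{2R+1}(JX(b))\ge c\sqrt N\|b\|$ for all $b\in\R^K$.
\end{enumerate}
\end{assumption}

Part (iv) is a noncollinearity condition of the kind used by Moon and Weidner (2015).
If $JX(b)$ had rank at most $2R$, a change of $\beta$ by $b$ could be absorbed by two
factor structures and the time effects. Part (ii) and the second alternative in (iii)
involve only known matrices. Call $W$ a \emph{contiguity matrix} if it is the
row-normalized adjacency matrix of a connected undirected graph with degrees at most
a constant $\bar d$.

\begin{lemma}[Networks]\label{l:net}
Let $|\rho|\le\bar\rho<1$ on $\Theta$. The following hold for suitable $c$ and $C$.
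\begin{enumerate}
\item[(a)] For large $N$, a contiguity matrix satisfies the conditions on $W$ in
Assumptions~\ref{a:bound}, \ref{a:id}(ii), and \ref{a:id}(iii), with $A_0$ the
adjacency matrix.
\item[(b)] Let $W\ge0$ be summable and row-normalized, with nonzero entries bounded
away from zero. Suppose that for a fixed positive fraction of units $i$ some $j$ has
$\min\{l:(W^l)_{ji}>0\}=T$. Then Assumption~\ref{a:id}(ii) holds. If $\rho\ge0$ on
$\Theta$, Assumption~\ref{a:id}(iii) holds with $A_0=W+W'$.
\end{enumerate}
\end{lemma}

\subsection{Moment Conditions}

Take $T\ge2$, and number the columns of $\mathcal K_i$ by $0,\ldots,T$. Let $H_m$ be
the $N\times N$ matrix whose $i$th column is column $m$ of
$\mathcal K_i(\mathcal K_i'\mathcal K_i)^{-1}$ if $i\in\mathcal I$, and zero
otherwise. With $I_{\mathcal I}$ the diagonal indicator matrix of $\mathcal I$,
\begin{equation}\label{eq:dual}
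 \dg(H_m'W^l)=1\{l=m\}\,I_{\mathcal I},\qquad 0\le l,m\le T.
\end{equation}
Each $H_m$ is summable, since it is a sum of the matrices $W^l$ multiplied on the
right by bounded diagonal matrices. Put $S_0(\rho)=I_N$ and $S_j(\rho)=WB(\rho)^{-j}$
for $j\geq1$, and define the finite lists
\begin{align*}
 \mathcal A&=\{I_N,A_0\}\cup\{(W')^lH_m:\ 0\le l\le T,\ T-2\le m\le T\},\\
 \mathcal M(\rho)&=\{AS_j(\rho):\ A\in\mathcal A,\ 0\le j\le T\}.
\end{align*}
Let $U=U(\theta,\delta)$ be the $N\times T$ matrix with columns
$u_t=B(\rho)y_t-\phi y_{t-1}-X_t\beta-\one\delta_t$. Let $P$ be a $T\times T$
orthogonal projector, intended to remove the factors. For each entry $M$ of the list,
let $D_M$ be a diagonal $T\times T$ matrix. With $\alpha=(\theta,P,\delta,(D_M))$,
the vector $g(\alpha)$ stacks, over $M\in\mathcal M(\rho)$, the three blocks
\begin{equation}\label{eq:mom}
 \frac1N PU'M^\circ U,\qquad
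 P\Big\{\frac1NU'\dg(M)U-D_M\Big\},\qquad
 \frac1N PU'MZ.
\end{equation}
We call these the pair, own, and linear blocks, and write
$\bar g(\alpha)=\E g(\alpha)$. The dimensions of $g$ and $\alpha$ do not depend on
$N$.

\section{Inferential Theory under Large $N$ and Fixed $T$}\label{sec:theory}

\subsection{Parameterization and Sample Criterion}

For $0\le k\le R$, let $\mathbb A_k$ be the compact set of $\alpha$ with
$\theta\in\Theta$, $\operatorname{rank}P=T-k$, $P\delta=\delta$, and $\|\delta\|$ and
all $\|D_M\|$ at most $\bar C$. The estimator with $k$ factors is
\[
 \widehat\alpha_k\in\arg\min_{\alpha\in\mathbb A_k}\|g(\alpha)\|,
\]
and $\widehat\theta_k$ is its structural part.

For $k\ge r$, define a true value $\alpha_0\in\mathbb A_k$ as follows. Choose any
projector $P_0$ of rank $T-k$ with $P_0F=0$, and set $\delta_0=P_0\delta^*$ and
$(D_{M,0})_{tt}=N^{-1}\sum_iM_{ii}\sigma_{it}^2$ for $M\in\mathcal M(\rho_0)$. We take
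$\bar C$ to exceed by one the bounds on $\|\delta_0\|$ and $\|D_{M,0}\|$ implied by the
assumptions. The true residual matrix $U_0=U(\theta_0,\delta_0)$ satisfies
\begin{equation}\label{eq:true}
 U_0=\Lambda F'+\one\delta^{*\prime}(I_T-P_0)+\mathcal E,\qquad U_0P_0=\mathcal EP_0.
\end{equation}
Assumption~\ref{a:err} then gives $\bar g(\alpha_0)=0$ exactly.

\subsection{Global Identification}

\begin{proposition}[Uniform separation]\label{p:sep}
Let $T\ge2R+2$. Under Assumptions~\ref{a:err}--\ref{a:id},
\[
 \|\theta-\theta_0\|\lesssim\|\bar g(\alpha)\|
 \qquad\text{for all }\alpha\in\mathbb A_k,\ k\le R.
\]
\end{proposition}

The inequality is global and holds in finite samples. Its constant does not depend on
$N$, $\Lambda$, or $F$. It makes no claim about the factors, which need not be
identified.

\subsection{Estimation of the Asymptotic Covariance}

For $i\ne j$, let $h_{ij}(\alpha)$ have the shape of $g$, with $M_{ij}Pu_iu_j'$ in the
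pair blocks and zeros elsewhere. Let $h_{ii}(\alpha)$ have zeros in the pair blocks,
$M_{ii}Pu_iu_i'$ in the own blocks, and $Pu_i(MZ)_{i\cdot}$ in the linear blocks. With
$h_i=\sum_jh_{ij}$, the vector $Ng$ differs from $\sum_ih_i$ by a nonrandom term.
Define
\begin{equation}\label{eq:Omega}
 \widehat\Omega(\alpha)=\frac1N\sum_ih_ih_i'+\frac1N\sum_{i\ne j}h_{ij}h_{ji}'.
\end{equation}
This has the form of the jackknife variance estimator of Chao et al.\ (2012), and it
plays the role of the rearranged-score estimators of Li and Yang (2021) and Bai and
Chen (2026). It requires no estimate of the loadings or the individual variances.

Let $\chi_\tau(\Omega)$ be the $1-\tau$ quantile of $\|\mathcal N(0,\Omega_+)\|$, where
$\Omega_+$ is the positive semidefinite part of $\Omega$. Inverting the criterion, in
the manner of Stock and Wright (2000), gives the confidence set
\[
 \mathcal S=\big\{\theta:\ \sqrt N\|g(\alpha)\|\le\chi_\tau(\widehat\Omega(\alpha))
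 \text{ for some }\alpha\in\mathbb A_R\text{ with structural part }\theta\big\}.
\]

For Wald inference, let $\widehat r$ be the least $k$ with
$\|g(\widehat\alpha_k)\|\le N^{-1/4}$, or $R$ if there is none. Let
$\widehat{\mathcal J}$ be the Jacobian of $g$ at $\widehat\alpha_{\widehat r}$ with
respect to $\theta$ and local coordinates for the other parameters. Let $\widehat\Xi$
consist of the $\theta$ rows of
$(\widehat{\mathcal J}'\widehat{\mathcal J})^{-1}\widehat{\mathcal J}'$; these rows do
not depend on the choice of coordinates. Set
\[
 \widehat V=\widehat\Xi\,\widehat\Omega(\widehat\alpha_{\widehat r})\,\widehat\Xi'.
\]

\subsection{Consistency and Asymptotic Normality}

The next assumption is used only for the normal limit.

\begin{assumption}[Regular case]\label{a:reg}
Normalize $F'F=I_r$.
\begin{enumerate}
\item[(i)] The eigenvalues of $\Sigma_\lambda=\Lambda'J\Lambda/N$ are at least $c$.
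\item[(ii)] For each $t$ there are disjoint sets $I_1,I_2$ of $r$ periods, not
containing $t$, whose rows of $F$ satisfy $|\det F_{I_1}|,|\det F_{I_2}|\ge c$.
\item[(iii)] For each $i$, the covariance matrix of the vector with entries
$\varepsilon_{it}$ $(t\le T)$ and $\varepsilon_{is}\varepsilon_{it}$ $(s<t\le T)$ has
eigenvalues at least $c$.
\item[(iv)] $\theta_0$ is at distance at least $c$ from the boundary of $\Theta$.
\end{enumerate}
\end{assumption}

Part (ii) is the row-deletion condition of Anderson and Rubin (1956). For small $c$,
it holds at almost every factor path when $T\ge 2r+1$, and (iii) holds whenever the
errors are independent over time.

Let $\mathcal P_N$ be the class of data-generating processes with $N$ units that
satisfy Assumptions~\ref{a:err}--\ref{a:id}.

\begin{theorem}[Consistency and asymptotic normality]\label{thm:main}
Let $T\ge2R+2$.
\begin{enumerate}
\item[(a)] For every $N$,
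$\ \sup_{\mathcal P_N}\E\|\widehat\theta_R-\theta_0\|^2\lesssim N^{-1}$.
\item[(b)] The confidence set satisfies
\[
 \liminf_{N\to\infty}\inf_{\mathcal P_N}\Pr(\theta_0\in\mathcal S)\ge1-\tau,\qquad
 \sup_{\mathcal P_N}\E\sup_{\theta\in\mathcal S}\|\theta-\theta_0\|^2\lesssim N^{-1},
\]
where the supremum over an empty set is zero.
\item[(c)] Along any sequence in $\mathcal P_N$ that also satisfies
Assumption~\ref{a:reg}, $\Pr(\widehat r=r)\to1$ and
\[
 \widehat V^{-1/2}\sqrt N(\widehat\theta_{\widehat r}-\theta_0)
 \Rightarrow\mathcal N(0,I_{K+2}).
\]
With probability tending to one, the eigenvalues of $\widehat V$ are bounded away from
zero and infinity.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The coverage statement in (b) needs only Assumptions~\ref{a:err}--\ref{a:bound} and
$T>R$. It thus remains valid at $\rho_0=0$ and in shorter panels, although the set may
then be large. Assumption~\ref{a:id} and the condition $T\ge2R+2$ enter the rest of
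the theorem only through Proposition~\ref{p:sep}. When SERL is correct, it supplies
further restrictions, and the estimator of Bai and Chen may be more precise or need
fewer periods. We make no claim of efficiency.
\end{remark}

\section{Necessity of the Conditions}\label{sec:lower}

This section shows that no other estimator can dispense with $T\ge2R+2$ or with
Assumption~\ref{a:id}(i). Fix any sequence of contiguity matrices. Let there be no
regressors, and let $\Theta=[-\bar\rho,\bar\rho]\times[-1,1]$ with $0<\bar\rho<1$. Take
$c$ small and $C$ large, depending only on $T,R,\bar d,\bar\rho$. Define
\[
 \mathcal R_N=\inf_{\widetilde\theta}\ \sup\ \E\|\widetilde\theta-\theta_0\|^2,
\]
where the infimum is over all estimators and the supremum is over the members of
$\mathcal P_N$ with the given $W$.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] If $T\le2R$, then $\liminf\mathcal R_N>0$.
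\item[(b)] If $T=2R+1$, then $\liminf N^{1/3}\mathcal R_N>0$.
\item[(c)] If $R\ge1$ and Assumption~\ref{a:id}(i) is dropped, then
$\liminf\mathcal R_N>0$ for every $T$.
\end{enumerate}
\end{theorem}

Combining (a) and (b) with Lemma~\ref{l:net} and Theorem~\ref{thm:main} gives
\[
 \mathcal R_N=O(N^{-1})\quad\text{if and only if}\quad T\ge2R+2.
\]
Part (b) is the delicate case. There is a factor path and a spatial covariance for the
loadings at which a change in $\phi$ is offset, to first order, by a change in the
factors. On a regular graph this construction has iid Gaussian errors, so the
threshold is not caused by heteroskedasticity.

\section{Conclusion}\label{sec:conclusion}

A model for the loadings is not needed for $\sqrt N$ inference in a short dynamic
spatial panel. When spatial interaction is present, $2R+2$ periods suffice for all
loadings and factor paths, and fewer do not. The estimator attains this rate without
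knowledge of the number or strength of the factors. Its list of moments is long, and
its criterion is not convex. Choosing and weighting the moments for good finite-sample
performance is left open.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ahn, S. C., Y. H. Lee, and P. Schmidt (2013). Panel data models with multiple
time-varying individual effects. \emph{J. Econometrics} 174, 1--14.
\item Anderson, T. W., and H. Rubin (1956). Statistical inference in factor analysis.
\emph{Proc. Third Berkeley Symposium} 5, 111--150.
\item Armstrong, T. B., M. Weidner, and A. Zeleneev (2022). Robust estimation and
inference in panels with interactive fixed effects. arXiv:2210.06639.
\item Bai, J., and J. C. Chen (2026). Fixed-$T$ dynamic spatial panel model with
common shocks. arXiv:2608.22499.
\item Bai, J., and P. Mones (2026). Global identification of dynamic panel models with
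interactive effects. arXiv:2504.14354, July 2026 version.
\item Bramoull\'e, Y., H. Djebbari, and B. Fortin (2009). Identification of peer
effects through social networks. \emph{J. Econometrics} 150, 41--55.
\item Chao, J. C., N. R. Swanson, J. A. Hausman, W. K. Newey, and T. Woutersen (2012).
Asymptotic distribution of JIVE in a heteroskedastic IV regression with many
instruments. \emph{Econometric Theory} 28, 42--86.
\item Cox, G. (2022). Weak identification in low-dimensional factor models with one or
two factors. arXiv:2211.00329.
\item Hall, P., and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.
\item Hayakawa, K., and T. Yamagata (2026). A covariance structure approach to
identification and estimation in short linear panel regressions with dynamics,
endogeneity, and interactive fixed effects. arXiv:2612.21272.
\item Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with
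interactive fixed effects. arXiv:2110.05579.
\item Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988). Estimating vector
autoregressions with panel data. \emph{Econometrica} 56, 1371--1395.
\item Kelejian, H. H., and I. R. Prucha (2010). Specification and estimation of
spatial autoregressive models with autoregressive and heteroskedastic disturbances.
\emph{J. Econometrics} 157, 53--67.
\item Kuersteiner, G. M., and I. R. Prucha (2020). Dynamic spatial panel models:
networks, common shocks, and sequential exogeneity. \emph{Econometrica} 88,
2109--2146.
\item Li, L., K. Miao, and Z. Yang (2026). Dynamic spatial panel data models with
interactive fixed effects: M-estimation and inference under fixed or relatively small
$T$. Singapore Management University, School of Economics research collection, 2864.
\item Li, L., and Z. Yang (2021). Spatial dynamic panel data models with correlated
random effects. \emph{J. Econometrics} 221, 424--454.
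\item Lin, X., and L.-F. Lee (2010). GMM estimation of spatial autoregressive models
with unknown heteroskedasticity. \emph{J. Econometrics} 157, 34--52.
\item Moon, H. R., and M. Weidner (2015). Linear regression for panel with unknown
number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.
\item Rose, C. D. (2017). Identification of peer effects through social networks using
variance restrictions. \emph{Econometrics Journal} 20, S47--S60.
\item Sarafidis, V. (2009). GMM estimation of short dynamic panel data models with
error cross-sectional dependence. MPRA Paper 25176.
\item Stock, J. H., and J. H. Wright (2000). GMM with weak identification.
\emph{Econometrica} 68, 1055--1096.
\item von Bahr, B., and C.-G. Esseen (1965). Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36,
299--303.
\end{list}
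\endgroup

\appendix
\begin{center}\textbf{\large Appendix: Technical Details}\end{center}

Sums and products of summable matrices are summable. By Jensen's inequality,
\begin{equation}\label{eq:schur}
 \sum_i|(Mv)_i|^p\le\|M\|_*^p\sum_i|v_i|^p,\qquad p\ge1.
\end{equation}
Write $B_0=B(\rho_0)$. Solving \eqref{eq:model} gives
\begin{equation}\label{eq:reduced}
 y_t-\E y_t=\sum_{j=0}^{t-1}\phi_0^jB_0^{-j-1}\varepsilon_{t-j}.
\end{equation}
By \eqref{eq:schur}, the entries of $y_t$ and $Wy_t$ have bounded cross-sectional
average moments of order $4+\zeta$.

\section{Conditions on the Spatial Weights}

\begin{proof}[Proof of Lemma~\ref{l:net}]
For (b), take a shortest path $i=i_0,i_1,\ldots,i_T=j$. Then $(W^l)_{i_m,i}=0$ for
$l<m$, and $(W^m)_{i_m,i}$ is bounded away from zero. Rows $i_0,\ldots,i_T$ of
$\mathcal K_i$ thus form a bounded triangular matrix with bounded inverse, so
$i\in\mathcal I$ for small $c$. If $\rho\ge0$, then $G(\rho)\ge W$ entrywise. Hence
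$(A_0G(\rho))_{ii}\ge(W'W)_{ii}\ge0$, and $\tr(W'W)$ is at least a constant times $N$.

For (a), write $W=\mathsf D^{-1}A_0$, where $\mathsf D$ holds the degrees
$\mathsf d_i$. Since $\mathsf DW^l$ is symmetric and $W^l$ has unit row sums,
$\|W^l\|_*\le\bar d$. Hence $\|B(\rho)^{-1}\|_*\le\bar d/(1-\bar\rho)$. For large $N$,
every unit has another at distance exactly $T$, so the preceding argument gives
Assumption~\ref{a:id}(ii). The matrix $\widetilde W=\mathsf D^{1/2}W\mathsf D^{-1/2}$
is symmetric with spectrum in $[-1,1]$. Therefore
\[
 (A_0G(\rho))_{ii}
 =\mathsf d_i\{\widetilde W^2(I_N-\rho\widetilde W)^{-1}\}_{ii}
 \ge\tfrac12\mathsf d_i(\widetilde W^2)_{ii}\ge\frac1{2\bar d}.\qedhere
\]
\end{proof}

\section{Global Identification}

\begin{proof}[Proof of Proposition~\ref{p:sep}]
Write $\epsilon=\|\bar g(\alpha)\|$, $\Delta=\theta-\theta_0$,
$d=|\Delta_\rho|+|\Delta_\phi|$, $B=B(\rho)$, $S_j=S_j(\rho)$, and
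$U=U(\theta,\delta)$. Let $\alpha_0$ be the true value in $\mathbb A_r$. Both $P$ and
$P_0$ have rank at least $T-R$. We first show that $d\lesssim\epsilon$, and then treat
$\beta$.

\medskip\noindent\emph{Two representations of the residuals.}
By \eqref{eq:reduced}, $u_t-\E u_t=\sum_{j=0}^{t-1}\Psi_j\varepsilon_{t-j}$, where
$\Psi_0=BB_0^{-1}$ and $\Psi_j=\phi_0^jBB_0^{-j-1}-\phi\phi_0^{j-1}B_0^{-j}$ for
$j\ge1$. Substituting $B=(1+\Delta_\rho/\rho_0)B_0-(\Delta_\rho/\rho_0)I_N$ gives
\begin{equation}\label{eq:Psi}
 \Psi_0=I_N-\Delta_\rho G(\rho_0),\qquad
 \Psi_j=\phi_0^{j-1}\big(\kappa_1B_0^{-j}+\kappa_2B_0^{-j-1}\big),\quad j\ge1,
\end{equation}
with
\begin{equation}\label{eq:kappa}
 \kappa_2=-\phi_0\Delta_\rho/\rho_0,\qquad\kappa_1=-\Delta_\phi-\kappa_2.
\end{equation}
Both are $O(d)$ by Assumption~\ref{a:id}(i).

In the other direction, the definition of $u_t$ gives the identities
\begin{align}
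 u_{0t}-u_t&=\Delta_\rho Wy_t+\Delta_\phi y_{t-1}+X_t\Delta_\beta
 +\one(\delta_t-\delta_{0t}),\label{eq:diff}\\
 y_t&=\phi^tB^{-t}y_0+\sum_{s=1}^t\phi^{t-s}B^{-(t-s+1)}
 (u_s+X_s\beta+\one\delta_s).\notag
\end{align}
Since $WB^{-j}=S_j$ and $B^{-j}=S_0+\rho\sum_{l=1}^jS_l$, they imply
\begin{equation}\label{eq:back}
 U_0=U+\sum_{j=0}^TS_j(UL_j+Z\Upsilon_j).
\end{equation}
Here the matrices $L_j$ and $\Upsilon_j$ are nonrandom, each $L_j$ is $T\times T$ and
upper triangular, $\|L_j\|\lesssim d$, and $\|\Upsilon_j\|\lesssim1$.

\medskip\noindent\emph{A rank restriction.}
Let $A$ have zero diagonal and be a linear combination of $\mathcal A$ with bounded
coefficients. Put $\Gamma(A)=N^{-1}\E[U'A\mathcal E]$. This matrix is lower triangular,
with
\begin{equation}\label{eq:Gamma}
 \Gamma(A)_{ts}=\frac1N\sum_i\sigma_{is}^2(A'\Psi_{t-s})_{ii},\qquad t\ge s.
\end{equation}
By \eqref{eq:Psi} and $\dg(A)=0$, $\|\Gamma(A)\|\lesssim d$.

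Multiply \eqref{eq:back} on the left by $N^{-1}PU'A$ and take expectations. As
$A=A^\circ$, the pair blocks give $N^{-1}\E[PU'AU]=O(\epsilon)$. The linear blocks give
$N^{-1}\E[PU'AS_jZ]=O(\epsilon)$. The pair and own blocks together give
$N^{-1}\E[PU'AS_jU]=P\widetilde D_j+O(\epsilon)$, where $\widetilde D_j$ is a bounded
linear combination of the $D_M$ and so is bounded and diagonal. Now multiply on the
right by $P_0$ and use \eqref{eq:true}. The result is
\begin{equation}\label{eq:rank}
 P\,\widetilde\Gamma(A)\,P_0=O(\epsilon),\qquad
 \widetilde\Gamma(A)=\Gamma(A)-\sum_j\widetilde D_jL_j.
\end{equation}
We have $\|\widetilde\Gamma(A)\|\lesssim d$, and $\widetilde\Gamma(A)$ agrees with
$\Gamma(A)$ strictly below the diagonal.

\medskip\noindent\emph{Weights that isolate one subdiagonal.}
Let $p(w)$ be a polynomial of degree at most $T$ with coefficients $p_m$. By
\eqref{eq:dual}, $\dg(H_m'p(W))=p_mI_{\mathcal I}$. If $p$ is expanded in powers of
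$1-\rho_0w$, the coefficient of $(1-\rho_0w)^n$ is
$(-1)^n\sum_{m\ge n}\binom mn\rho_0^{-m}p_m$. For $j=1,2$, define
\[
 A_j=(-1)^{T-j}\sum_{m=T-j}^T\binom m{T-j}\rho_0^{-m}(B_0')^TH_m .
\]
This is a combination of $\mathcal A$ with bounded coefficients. Taking
$p(w)=(1-\rho_0w)^{T-l}$ shows that
\[
 \dg(A_j'B_0^{-l})=1\{l=j\}\,I_{\mathcal I},\qquad0\le l\le T.
\]
In particular $\dg(A_j)=0$. Let
$\bar\sigma_s^2=N^{-1}\sum_{i\in\mathcal I}\sigma_{is}^2\ge c^2$. By \eqref{eq:Psi} and
\eqref{eq:Gamma}, for $t>s$,
\begin{equation}\label{eq:band}
\begin{aligned}
 \Gamma(A_1)_{ts}&=\kappa_1\bar\sigma_s^2\,1\{t=s+1\},\\
 \Gamma(A_2)_{ts}&=\kappa_2\bar\sigma_s^2\,1\{t=s+1\}
 +\phi_0\kappa_1\bar\sigma_s^2\,1\{t=s+2\}.
\end{aligned}
\end{equation}

\medskip\noindent\emph{The dynamic coefficient.}
Suppose $d\lesssim\epsilon$ fails. Then there is a sequence of sample sizes,
data-generating processes, and points $\alpha$ with $d>0$ and $\epsilon/d\to0$. Pass to
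a subsequence along which $P$, $P_0$, $\phi_0$, $\bar\sigma_s^2$, $\kappa_j/d$, and
$\widetilde\Gamma(A_j)/d$ converge, and mark their limits by stars. By \eqref{eq:rank},
$P^*\widetilde\Gamma_j^*P_0^*=0$. Hence
\[
 \widetilde\Gamma_j^*=(I_T-P^*)\widetilde\Gamma_j^*
 +P^*\widetilde\Gamma_j^*(I_T-P_0^*)
\]
has rank at most $2R\le T-2$.

Delete the first row and last column of $\widetilde\Gamma_1^*$. By \eqref{eq:band},
what remains is a triangular matrix of order $T-1$ with diagonal entries
$\kappa_1^*\bar\sigma_s^{2*}$. It is singular, so $\kappa_1^*=0$. The same submatrix of
$\widetilde\Gamma_2^*$ is then triangular with diagonal entries
$\kappa_2^*\bar\sigma_s^{2*}$, so $\kappa_2^*=0$. By \eqref{eq:kappa},
\begin{equation}\label{eq:small}
 \Delta_\phi=o(d),\qquad\phi_0\Delta_\rho=o(d),\qquad|\Delta_\rho|/d\to1.
\end{equation}
Thus $\phi_0\to0$, and the second alternative in Assumption~\ref{a:id}(iii) must hold
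eventually. Also $\phi\Delta_\rho=(\phi_0+\Delta_\phi)\Delta_\rho=o(d)$.

\medskip\noindent\emph{The spatial coefficient.}
The ranges of $P$ and $P_0$ intersect in a space $\mathcal V$ of dimension at least
$T-2R$. Take a unit vector $q\in\mathcal V$. We compute $N^{-1}\E[q'U'A_0U_0q]$ in two
ways. By \eqref{eq:true} it equals $q'\Gamma(A_0)q$. The off-diagonal entries of
$\Gamma(A_0)$ are $O(|\kappa_1|+|\kappa_2|)=o(d)$, so it equals
\[
 -\Delta_\rho a_1+o(d),\qquad
 a_1=\sum_sq_s^2\,\frac1N\sum_i\sigma_{is}^2(A_0G(\rho_0))_{ii}\ge c^2.
\]
Next insert $Wy_t=G(\rho)(u_t+\phi y_{t-1}+X_t\beta+\one\delta_t)$ in
\eqref{eq:diff}. With $Y_{-1}=(y_0,\ldots,y_{T-1})$ and bounded vectors $b_0,b_1$,
\[
 U_0q=Uq+\Delta_\rho G(\rho)Uq
 +\{\phi\Delta_\rho G(\rho)+\Delta_\phi I_N\}Y_{-1}q+Zb_0+G(\rho)Zb_1.
\]
The term in $Y_{-1}$ contributes $o(d)$, by \eqref{eq:small} and Cauchy--Schwarz. Since
$G(\rho)=S_1$, the pair and linear blocks for $A_0$ and $A_0S_1$ show that the other
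terms contribute $\Delta_\rho a_2+O(\epsilon)$, where
\[
 a_2=N^{-1}\E[q'U'\dg(A_0G(\rho))Uq]\ge0.
\]
Equating the two expressions gives $\Delta_\rho(a_1+a_2)=o(d)$. This contradicts
\eqref{eq:small}, so $d\lesssim\epsilon$.

\medskip\noindent\emph{The slopes.}
By Assumption~\ref{a:id}(iv) and the Courant--Fischer theorem, there is a unit vector
$q\in\mathcal V$ for which $v=JX(\Delta_\beta)q$ satisfies
$\|v\|\ge c\sqrt N\|\Delta_\beta\|$. Also $v=Zb$ with $\|b\|\lesssim\|\Delta_\beta\|$.
The linear block for $M=I_N$ gives $|v'\E Uq|\lesssim N\epsilon\|\Delta_\beta\|$. On
the other hand, $\E U_0q=0$ and $v'\one=0$, so \eqref{eq:diff} gives
$v'\E Uq=-\|v\|^2+O(Nd\|\Delta_\beta\|)$. Hence
$\|\Delta_\beta\|\lesssim\epsilon+d\lesssim\epsilon$.
\end{proof}

\section{Moment Bounds and the Covariance Estimator}

We use two published results. First, martingale differences $m_l$ satisfy
$\E|\sum m_l|^p\le2\sum\E|m_l|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965).
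Second, if a martingale-difference array has $\E\max_lm_{Nl}^2\to0$ and
$\sum_lm_{Nl}^2\to\sigma^2$ in probability, with $\sigma^2$ constant, then
$\sum_lm_{Nl}\Rightarrow\mathcal N(0,\sigma^2)$ (Hall and Heyde, 1980, Theorem~3.2 and
the remarks on constant limits that follow Corollary~3.1).

\begin{lemma}[Concentration]\label{l:conc}
Let $f=\sum_{\mathbf i}f_{\mathbf i}$, where $\mathbf i$ ranges over tuples of at most
three units and $f_{\mathbf i}$ depends only on the errors of those units. Suppose
$|f_{\mathbf i}|\le c_{\mathbf i}\sum_{l\in\mathbf i}\omega_l$, where
$\max_l\sum_{\mathbf i\ni l}c_{\mathbf i}\lesssim1$ and $\sum_l\E\omega_l^p\lesssim N$
for some $p\in(1,2]$. Then $\E|f-\E f|^p\lesssim N$.
\end{lemma}

\begin{proof}
Reveal the units in order. Terms that do not involve unit $l$ cancel from the $l$th
martingale difference $m_l$ of $f$. Jensen's inequality therefore gives
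\[
 \E|m_l|^p\lesssim\E\Big|\sum_{\mathbf i\ni l}f_{\mathbf i}\Big|^p
 \lesssim\sum_{\mathbf i\ni l}c_{\mathbf i}\sum_{l'\in\mathbf i}\E\omega_{l'}^p .
\]
The sum over $l$ is $O(N)$. Apply the von Bahr--Esseen inequality.
\end{proof}

In the next lemma, derivatives are taken with respect to the entries of $\alpha$, and
suprema are over the convex hull of $\bigcup_k\mathbb A_k$.

\begin{lemma}[Sample moments]\label{l:mom}
Let Assumptions~\ref{a:err}--\ref{a:bound} hold. For a true value $\alpha_0$, put
$\Omega_N=N\Var\,g(\alpha_0)$ and $\mu_i=\E h_{ii}(\alpha_0)$.
\begin{enumerate}
\item[(a)] $\E\sup\|g-\bar g\|^2+\E\sup\|\partial g-\partial\bar g\|^2\lesssim N^{-1}$,
and $\bar g$ has bounded first and second derivatives.
\item[(b)] $\E\sup\|\widehat\Omega\|+\E\sup\|\partial\widehat\Omega\|\lesssim1$.
\item[(c)] $\widehat\Omega(\alpha_0)=\Omega_N+N^{-1}\sum_i\mu_i\mu_i'+o_p(1)$.
\item[(d)] Along any sequence with $\Omega_N\to\Omega$,
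$\sqrt Ng(\alpha_0)\Rightarrow\mathcal N(0,\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\partial_\rho B^{-1}=WB^{-2}$, each $M(\rho)$ and its first two derivatives are
summable uniformly in $\rho$. The supremum of a function on an interval is bounded by
its value at one point plus the integral of the absolute value of its derivative.
Hence there is a symmetric summable matrix $\bar M\ge I_N$, entrywise, that dominates
the absolute entries of every $M(\rho)$ and $\partial_\rho M(\rho)$.

\medskip\noindent\emph{Uniform bounds.}
Each entry of $g$ or $\partial g$ is a linear combination, with coefficients polynomial
in $\alpha$, of a constant and statistics $N^{-1}a'Q(\rho)b$. Here $a,b$ are among the
$y_t$, $Wy_t$, and the columns of $Z$. The matrix $Q$ is the diagonal or off-diagonal
part of some $M$ or $\partial_\rho M$, or the sum of the two parts. By
\eqref{eq:reduced}, $a'Qb$ is a constant, plus a linear form in the errors whose
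coefficient vector has squared norm $O(N)$, plus a quadratic form with a summable
matrix. Lemma~\ref{l:conc}, with $p=2$ and $\omega_l=\|\varepsilon_l\|^2$, shows that
its variance is $O(N)$. The same holds for its $\rho$-derivative. The inequality
$\sup_\rho\xi^2\lesssim\int\{\xi^2+(\partial_\rho\xi)^2\}\,d\rho$, applied to the
centered statistic, proves the first claim in (a). The second follows from
\eqref{eq:schur}.

For (b), put $\bar b_i=1+\|y_i\|+\|(WY)_i\|+\sum_j\bar M_{ij}\|Z_j\|$, where
$Y=(y_1,\ldots,y_T)$. Then $\sum_i\E\bar b_i^4\lesssim N$ and
$\sup(\|h_{ij}\|+\|\partial h_{ij}\|)\lesssim\bar M_{ij}(\bar b_i+\bar b_j)^2$. Insert
this bound in \eqref{eq:Omega} and use summability.

\medskip\noindent\emph{Covariance at the truth.}
Evaluate everything at $\alpha_0$. By \eqref{eq:true}, $h_{ij}$ depends only on
$(\varepsilon_i,\varepsilon_j)$, and for $j\ne i$ it has mean zero given all errors
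except $\varepsilon_i$. For $i\ne i'$, the covariance of $h_{ij}$ and $h_{i'j'}$ is
therefore zero unless $j=i'$ and $j'=i$. It follows that
\[
 \E\widehat\Omega(\alpha_0)=\Omega_N+N^{-1}\sum_i\mu_i\mu_i'.
\]
Put $b_i=1+\|\varepsilon_i\|+\sum_j\bar M_{ij}(\|\E u_j\|+\|Z_j\|)$. Then
$\sum_i\E b_i^{4+\zeta}\lesssim N$ and $\|h_{ij}\|\lesssim\bar M_{ij}(b_i+b_j)^2$. Apply
Lemma~\ref{l:conc} to the entries of $\sum_{i,j,l}h_{ij}h_{il}'$ and
$\sum_{i\ne j}h_{ij}h_{ji}'$. The weights are proportional to $\bar M_{ij}\bar M_{il}$
and $\bar M_{ij}^2$, with $\omega_l=b_l^4$ and $p=1+\zeta/4$. This proves (c).

\medskip\noindent\emph{Central limit theorem.}
For a fixed vector $a$, $Na'g(\alpha_0)$ is a quadratic polynomial in the errors with
mean zero. Its martingale differences over units are $m_i=\sum_{j\le i}m_{ij}$, where
$m_{ii}$ collects the centered terms in $\varepsilon_i$ alone and $m_{ij}$ is bilinear
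in $(\varepsilon_i,\varepsilon_j)$ for $j<i$. They satisfy
$|m_{ij}|\lesssim\bar M_{ij}(b_i+b_j)^2$. With $p=1+\zeta/4$, this gives
$\sum_i\E|m_i|^{2p}\lesssim N$, and hence $\E\max_im_i^2/N\to0$. As in (c),
Lemma~\ref{l:conc} gives $N^{-1}\sum_im_i^2=a'\Omega_Na+o_p(1)$. The martingale central
limit theorem and the Cram\'er--Wold device prove (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Separation of all parameters]\label{l:full}
Let $T\ge2R+2$ and let Assumptions~\ref{a:err}--\ref{a:reg} hold. Then
$\|\bar g(\alpha)\|\gtrsim1$ on $\mathbb A_k$ for $k<r$, and
$\|\bar g(\alpha)\|\gtrsim\|\alpha-\alpha_0\|$ on $\mathbb A_r$.
\end{lemma}

\begin{proof}
Let $k\le r$ and $\epsilon=\|\bar g(\alpha)\|$. By Proposition~\ref{p:sep} and
Lemma~\ref{l:mom}(a), replacing $\theta$ by $\theta_0$ changes $\bar g$ by
$O(\epsilon)$. After this replacement, the average row of $\E U$ is $m'$, where
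$m=F\bar\lambda+\delta^*-\delta$ and $\bar\lambda=\Lambda'\one/N$. Moreover,
\[
 N^{-1}\E U'U=F\Sigma_\lambda F'+mm'+D_{I,0}.
\]
The linear and own blocks for $M=I_N$ give
\begin{equation}\label{eq:AR}
 Pm=O(\epsilon),\qquad P(F\Sigma_\lambda F'+D_{I,0}-D_I)=O(\epsilon).
\end{equation}
The matrix in parentheses is bounded and lies within $O(\epsilon)$ of a matrix of rank
at most $r$. Its minors of order $r+1$ are therefore $O(\epsilon)$. Following Anderson
and Rubin (1956), take rows $I_1\cup\{t\}$ and columns $I_2\cup\{t\}$. This minor
equals
\[
 \pm(D_{I,0}-D_I)_{tt}\det(F_{I_1}\Sigma_\lambda F_{I_2}').
\]
Hence $D_I-D_{I,0}=O(\epsilon)$, and \eqref{eq:AR} gives $PF=O(\epsilon)$.

If $k<r$, then $\|PF\|^2=\tr P-\tr(PP_0)\ge1$, which proves the first claim. If $k=r$,
then $\|P-P_0\|^2=2\|PF\|^2$, so $P-P_0=O(\epsilon)$. The first part of \eqref{eq:AR}
and $P\delta=\delta$ give $\delta-\delta_0=O(\epsilon)$. Replacing $(P,\delta)$ by
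$(P_0,\delta_0)$ in the own blocks leaves $P_0(D_M-D_{M,0})=O(\epsilon)$. By
Assumption~\ref{a:reg}(ii), there is a bounded vector $q$ supported on $I_1\cup\{t\}$
with $q_t=1$ and $F'q=0$. Thus $1=q'P_0e_t\lesssim\|P_0e_t\|$ for each $t$, and
$D_M-D_{M,0}=O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta_N=\sup\|g-\bar g\|$, so that $\E\eta_N^2\lesssim N^{-1}$.

\medskip\noindent\emph{Rate.}
For $k\ge r$ we have $\|g(\widehat\alpha_k)\|\le\|g(\alpha_0)\|\le\eta_N$. Hence
\begin{equation}\label{eq:basic}
 \|\bar g(\widehat\alpha_k)\|\le2\eta_N.
\end{equation}
Proposition~\ref{p:sep} gives (a).

\medskip\noindent\emph{Confidence set.}
Markov's inequality gives $\chi_\tau(\Omega)\lesssim\|\Omega\|^{1/2}$. By
Proposition~\ref{p:sep}, every $\theta\in\mathcal S$ satisfies
\[
 \|\theta-\theta_0\|\lesssim\eta_N+N^{-1/2}\sup\|\widehat\Omega\|^{1/2}.
\]
Lemma~\ref{l:mom}(b) gives the second claim in (b).

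For coverage, take any sequence of data-generating processes and true values
$\alpha_0\in\mathbb A_R$. Pass to a subsequence on which $\Omega_N\to\Omega$ and
$\Omega_N+N^{-1}\sum_i\mu_i\mu_i'\to\Omega^\dagger$. Then $\Omega^\dagger\succeq\Omega$.
Also $\Omega^\dagger\ne0$, because the own block of $\mu_i$ for $M=I_N$ is
$P_0\diag(\sigma_{i1}^2,\ldots,\sigma_{iT}^2)$, whose norm is at least $c$. The function
$\chi_\tau$ is thus continuous at $\Omega^\dagger$. By Lemma~\ref{l:mom}(c) and (d),
\[
 \liminf\Pr(\theta_0\in\mathcal S)
 \ge\Pr\{\|\mathcal N(0,\Omega)\|<\chi_\tau(\Omega^\dagger)\}\ge1-\tau.
\]
The last inequality holds because the ordered eigenvalues of $\Omega$ are at most those
of $\Omega^\dagger$.

\medskip\noindent\emph{Linearization.}
Now let Assumption~\ref{a:reg} hold. We may argue along subsequences on which $r$ is
constant and all bounded matrices of fixed dimension converge. By Lemma~\ref{l:full}
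and \eqref{eq:basic}, $\Pr(\widehat r=r)\to1$ and
$\widehat\alpha_r-\alpha_0=O_p(N^{-1/2})$.

Let $Q$ be an orthonormal basis of the range of $P_0$. Near $\alpha_0$, write $P$ as
the projector off the columns of $F+Q\nu_1$, and write $\delta=P(\delta_0+Q\nu_2)$.
Then $(\theta,\nu_1,\nu_2,(D_M))$ are smooth, uniformly bi-Lipschitz coordinates on a
neighborhood of $\alpha_0$ in $\mathbb A_r$, and $\alpha_0$ is an interior point. Let
$\mathcal J$ be the Jacobian of $\bar g$ at $\alpha_0$ in these coordinates. Since
$\bar g(\alpha_0)=0$, Lemma~\ref{l:full} bounds its smallest singular value away from
zero. Let $\Xi$ consist of the $\theta$ rows of
$(\mathcal J'\mathcal J)^{-1}\mathcal J'$.

By Lemma~\ref{l:mom}(a), $\widehat{\mathcal J}-\mathcal J=o_p(1)$. Expanding $g$ in the
first-order condition $\widehat{\mathcal J}'g(\widehat\alpha_r)=0$ yields
\[
 \sqrt N(\widehat\theta_r-\theta_0)=-\Xi\sqrt Ng(\alpha_0)+o_p(1).
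\]
The matrix $\Xi$ annihilates the nuisance columns of $\mathcal J$. In particular, it
annihilates the space $\mathcal D$ spanned by the derivatives with respect to the
$D_M$. This space consists of the vectors whose own blocks are $P_0$ times a diagonal
matrix and whose other blocks are zero. Each $\mu_i$ belongs to $\mathcal D$. Hence
Lemma~\ref{l:mom}(b) and (c) give $\widehat V=\Xi\Omega_N\Xi'+o_p(1)$. By
Lemma~\ref{l:mom}(d), it remains to bound the eigenvalues of $\Xi\Omega_N\Xi'$ from
below.

\medskip\noindent\emph{Nonsingular covariance.}
Fix a unit vector $a$ and let $\psi=Na'\Xi g$. With $\varepsilon\in\R^{NT}$ the stacked
errors,
\[
 \psi(\alpha_0)=\varepsilon'\mathcal Q\varepsilon+b'\varepsilon+\text{constant},
\]
where $\mathcal Q$ is symmetric. The coefficient of $\varepsilon_{it}^2$ in
$Ng(\alpha_0)$ belongs to $\mathcal D$, so $\mathcal Q$ has zero diagonal. The terms
that involve a single unit, and the bilinear terms for distinct pairs of units, are
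mutually uncorrelated. Assumptions~\ref{a:err} and \ref{a:reg}(iii) therefore give
\[
 \Var\,\psi(\alpha_0)\gtrsim\|\mathcal Q\|^2+\|b\|^2.
\]

Differentiate $\E\psi$ with respect to $\theta$ in the direction $a$. By the definition
of $\Xi$, the derivative is $N$. The parameter enters through the residuals and through
the matrices $M(\rho)$. A change in $M(\rho)$ alone moves $\bar g$ within $\mathcal D$,
by \eqref{eq:true}, and so contributes nothing. Let $\dot u$ be the derivative of the
stacked residuals, which satisfies $\E\|\dot u\|^2\lesssim N$. Then
\[
 N=\E[(2\mathcal Q\varepsilon+b)'\dot u]
 \lesssim\sqrt N\,(\|\mathcal Q\|^2+\|b\|^2)^{1/2}.
\]
Thus $a'\Xi\Omega_N\Xi'a=N^{-1}\Var\,\psi(\alpha_0)\gtrsim1$, which proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In each case we set $y_0=0$ and $\delta^*=0$, use independent Gaussian errors, and
construct two parameter values $\theta_1,\theta_2$. The loadings are drawn independently
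of the errors from centered Gaussian priors with bounded variances. We show that the two
resulting laws of the data are within total variation distance $1/2$.

This suffices. For large $C$, Markov's inequality shows that each prior gives
probability at least $0.9$ to the moment bound in Assumption~\ref{a:bound}. Conditioning
the priors on this event leaves mixtures over the class, at distance at most $0.7$. Any
test between the mixtures has error probabilities summing to at least $0.3$. Applying
this to the test that selects the $\theta_k$ nearer to an estimator gives
\[
 \mathcal R_N\ge0.15\,\|\theta_1-\theta_2\|^2/4.
\]

\medskip\noindent\emph{Part (a).}
Set $\phi=0$ and $V_k=B(\rho_k)^{-1}B(\rho_k)^{-1\prime}$. Choose distinct nonzero
$\rho_1,\rho_2$, not depending on $N$, so close that $2V_1\succeq V_2$ and
$2V_2\succeq V_1$. Partition the periods into sets $\mathcal T_1,\mathcal T_2$ of size
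at most $R$. In model $k$, give each period in $\mathcal T_k$ error variance $1$ and its
own dummy factor, with loading covariance $B(\rho_k)(2V_{3-k}-V_k)B(\rho_k)'$. Draw
these loading vectors independently. Give the other periods error variance $2$. In both
models the $y_t$ are independent centered Gaussian vectors, with covariance $2V_2$ on
$\mathcal T_1$ and $2V_1$ on $\mathcal T_2$. The two laws coincide.

\medskip\noindent\emph{Part (b).}
Let $L$ be the $T\times T$ lag matrix, with ones on the first subdiagonal. Define the
signed reversal $O$ by $(Oq)_t=(-1)^{t-R-1}q_{T+1-t}$. Since $T=2R+1$, direct
substitution shows that $O$ is symmetric, $O^2=I_T$, $\tr O=1$, and $OLO=-L'$. Thus
$\Pi=(I_T-O)/2$ is a projector of rank $R$, and $\mathsf T=L+L'$ satisfies
\begin{equation}\label{eq:alg}
 L\Pi+\Pi L'=\tfrac12\mathsf T,\qquad\mathsf T\Pi+\Pi\mathsf T=\mathsf T.
\end{equation}
Write $\Pi=F_*F_*'$ with $F_*$ of dimension $T\times R$. Fix $\rho\ne0$, put
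$\gamma=1/(1-|\rho|)$, and pair the dynamic coefficient $\phi$ with the factor path
\[
 F_\phi=(I_T-\phi\gamma\mathsf T)F_*.
\]

Take $\sigma_{it}^2=1/\mathsf d_i$. Then $\mathsf D^{1/2}y_t$ follows \eqref{eq:model}
with the symmetric weights $\widetilde W$ of Appendix~A and standard normal errors.
Rotate to an orthonormal eigenbasis of $\widetilde W$. For a coordinate with eigenvalue
$w\in[-1,1]$, put $a_w=1-\rho w$ and
\[
 v_w=\frac1{\gamma a_w-1/2}\in(0,2].
\]
Draw the rotated loadings independently across coordinates from
$\mathcal N(0,v_wI_R)$. The $N$ rotated time paths are then independent centered
Gaussian vectors. After multiplication by $a_w$, they have covariance
\[
 V_w(\phi)=(I_T-\phi L/a_w)^{-1}(I_T+v_wF_\phi F_\phi')(I_T-\phi L'/a_w)^{-1}.
\]
By \eqref{eq:alg} and the choice of $v_w$,
\[
 \partial_\phi V_w(0)
 =\frac{\mathsf T+v_w(L\Pi+\Pi L')}{a_w}-\gamma v_w(\mathsf T\Pi+\Pi\mathsf T)
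 =\Big\{\frac{1+v_w/2}{a_w}-\gamma v_w\Big\}\mathsf T=0.
\]
Hence $V_w(\phi)-V_w(-\phi)=O(|\phi|^3)$ uniformly in $w$. The eigenvalues of these
matrices are bounded away from zero, so the Kullback--Leibler divergence between the
laws at $\phi$ and $-\phi$ is $O(N\phi^6)$. Take $\phi$ to be a small multiple of
$N^{-1/6}$ and apply Pinsker's inequality.

\medskip\noindent\emph{Part (c).}
Set $\rho=0$, $\phi_1=1/2$, and $\phi_2=1/4$. In model $k$, let
$\sigma_{it}^2=\phi_k(\phi_1\phi_2)^{t-1}$. For $s\le t$, the errors contribute to the
covariance of $y_{is}$ and $y_{it}$ the amount
\[
 \sum_{l=1}^s\phi_k^{s+t-2l}\phi_k(\phi_1\phi_2)^{l-1}
 =\phi_k^t\,\frac{\phi_1^s-\phi_2^s}{\phi_1-\phi_2}.
\]
The value in model 1 exceeds that in model 2 by $x_sx_t$, where
$x_t=(\phi_1^t-\phi_2^t)/\sqrt{\phi_1-\phi_2}$. Give model 1 no factor. Give model 2 the
single factor $f_t=x_t-\phi_2x_{t-1}$, with iid standard normal loadings. This factor
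adds $\lambda_ix_t$ to $y_{it}$, so the two laws coincide.\qed

\end{document}
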